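# A SHORT PROOF OF PENOT'S SECOND-ORDER MULTIPLIER RULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penot's second-order multiplier rule for a constraint $g(x)\in C$, with $C$ convex, is derived from one estimate and one separation of convex sets. With second-order tangents defined by norm convergence, as in the original proof, the rule is obtained in arbitrary normed spaces under directional metric regularity alone, together with a bound on the multiplier. With tangents defined by weak convergence, as in the original definition, the rule is false in general, as an example in a Hilbert space shows. It remains true for asymptotic tangents, and also when the spaces are complete and the range of $g'(x)$ has finite codimension. The companion sufficient conditions, for a finite dimensional decision space, also receive a short proof.

**Key words.** exact penalty, metric subregularity, multiplier, projective tangent set, second-order conditions

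**AMS subject classifications.** 49K27, 90C30, 90C46

## 1. Introduction

When a constraint set is not polyhedral, its curvature enters the second-order optimality conditions [9], [5], [2]. The usual second-order tangent set, which measures this curvature, may be empty. Penot [13] dealt with this difficulty by means of a cone of pairs $(z,r)$ whose level $r=1$ is the usual set and whose level $r=0$ consists of asymptotic tangents. His main result is the multiplier rule [13, Theorem 4.3], with its variant [13, Theorem 4.4]. Its proof combines a chain rule for the cone, an invariance property, a primal optimality condition, and a duality lemma. The chain rule needs a directional metric regularity condition (DMR), and the duality lemma needs a further qualification condition (TR).

Our purpose is to obtain the rule directly. Condition (DMR) shows that a certain convex set misses an open convex cone, and a functional separating the two is the multiplier. Only Taylor's formula and the Hahn–Banach theorem are used. One argument yields both theorems of [13], and it requires neither (TR) nor completeness.

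One point of the statement has to be made precise. The cone is defined in [13] by weak convergence, with norm convergence mentioned as a variant, but the proof of the rule uses norm convergence. We prove the rule in full for norm convergence. We do not prove it in full for weak convergence, because that statement is false (Example 4.4). We do prove the weak version for $r=0$, and for all $r$ when the spaces are complete and the derivative of the constraint map has a range of finite codimension. This includes every finite dimensional constraint space.

Section 2 contains the definitions. Section 3 treats an abstract constraint. The multiplier rule is Theorem 4.1, whose proof depends only on Lemma 2.1. Section 5 compares the argument with earlier ones and identifies the ideas we borrow.

## 2. Projective tangent sets

All spaces are real normed spaces, and derivatives are taken in the Fréchet sense. We write $d(\cdot,S)$ for the distance to a set $S$ and $B(v,\rho)$ for a closed ball. The tangent cone $T(S,a)$ at $a\in S$ is the set of norm limits of sequences $(u_n)$ such that $a+t_nu_n\in S$ for some $t_n\to0_+$. When $S$ is convex, $T(S,a)$ is the closure of the convex cone $\mathbb R_+(S-a)$, and $N(S,a)$ denotes the set of continuous linear forms which are nonpositive on $S-a$.

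**Definition 1.** Let $S$ be a subset of a space $Y$, and let $a\in S$, $u\in Y$. The cone $\widehat T^2(S,a,u)$ consists of the pairs $(w,r)\in Y\times\mathbb R_+$ for which there are positive numbers $t_n,s_n$ with

$$
t_n\to0,\qquad \frac{s_n}{t_n}\to0,\qquad \frac{t_n^2}{2s_n}\to r, \tag{1}
$$

and vectors $w_n\to w$ in norm such that $a+t_nu+s_nw_n\in S$ for all $n$. Allowing $(w_n)$ to converge weakly gives a larger cone, denoted by $\widehat T^2_\sigma(S,a,u)$.

The substitution $r_n=t_n^2/(2s_n)$ turns this into the second-order case of [13, Definition 1]. The two cones coincide when $Y$ is finite dimensional. In the variables $t_n,s_n$, Taylor's formula reads as follows.

**Lemma 2.1.** *Let $h:X\to Y$ be twice differentiable at $x$, let $v\in X$, let (1) hold, and let $(w_n)$ be bounded in $X$. Then*

$$
h(x+t_nv+s_nw_n)=h(x)+t_nh'(x)v+s_n\big(h'(x)w_n+r\,h''(x)vv\big)+o(s_n).
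$$

*Proof.* The increment equals $t_nv_n$ with $v_n\to v$. Hence the quadratic term and the remainder in Taylor's formula add up to $\frac12t_n^2h''(x)vv+o(t_n^2)$. By (1), $\frac12t_n^2=rs_n+o(s_n)$. □

The next remark is needed only for complements to the main theorem.

**Lemma 2.2.** *If $u\in T(S,a)$, then $(0,0)\in\widehat T^2(S,a,u)$.*

*Proof.* Take $t_n\to0_+$ and $u_n\to u$ with $a+t_nu_n\in S$. Put $\delta_n:=(\|u_n-u\|+t_n)^{1/2}$, $s_n:=t_n\delta_n$, and $w_n:=(u_n-u)/\delta_n$. Then $a+t_nu+s_nw_n\in S$, and each of $\|w_n\|$, $s_n/t_n$, $t_n^2/s_n$ is at most $\delta_n$, which tends to $0$. □

## 3. Optimality conditions

In this section $F$ is any subset of $X$, and $f:X\to\mathbb R$ is twice differentiable at $x\in F$. We begin with the second-order condition of [13, Proposition 3.1].

**Proposition 3.1.** *If $x$ is a local minimizer of $f$ on $F$ and $f'(x)v=0$, then $f'(x)w+rf''(x)vv\ge0$ for all $(w,r)\in\widehat T^2_\sigma(F,x,v)$.*

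*Proof.* Take $t_n,s_n,w_n$ as in Definition 1. A weakly convergent sequence is bounded, so Lemma 2.1 gives
$$0\le s_n^{-1}\big(f(x+t_nv+s_nw_n)-f(x)\big)\to f'(x)w+rf''(x)vv. \qquad\square$$

The following statement contains [13, Proposition 3.4]. A suitable choice of $s_n$ avoids any distinction of cases.

**Proposition 3.2.** *Let $X$ be finite dimensional, with a Euclidean norm. Suppose that*

(a) *$f'(x)v\ge0$ for all $v\in T(F,x)$;*

(b) *$f'(x)w+rf''(x)vv>0$ whenever $v\in T(F,x)\setminus\{0\}$, $f'(x)v=0$, and $(w,r)\in\widehat T^2(F,x,v)\setminus\{(0,0)\}$ with $w\perp v$.*

*Then, for some $\varepsilon>0$, one has $f(x')\ge f(x)+\varepsilon\|x'-x\|^2$ for all $x'\in F$ near $x$.*

*Proof.* Otherwise there are nonzero $d_n\to0$ with $x+d_n\in F$ and $f(x+d_n)-f(x)<\|d_n\|^2/n$. We may assume that $d_n/\|d_n\|\to v$. Then $v\in T(F,x)$ and $f'(x)v\le0$, so $f'(x)v=0$ by (a).

Write $d_n=t_nv+p_n$ with $p_n\perp v$. Then $t_n/\|d_n\|\to1$ and $p_n=o(t_n)$. For large $n$ set

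$$
s_n:=\|p_n\|+\tfrac12t_n^2,\qquad w_n:=p_n/s_n,\qquad r_n:=t_n^2/(2s_n).
$$

As $\|w_n\|+r_n=1$, a subsequence of $(w_n,r_n)$ converges to some $(w,r)\ne(0,0)$ with $w\perp v$. Along it (1) holds, so $(w,r)\in\widehat T^2(F,x,v)$. Since $\|d_n\|^2=O(s_n)$, Lemma 2.1 yields $f'(x)w+rf''(x)vv\le0$, contrary to (b). □

The restriction $w\perp v$ is absent from [13] and appears in later works such as [8], [12]. It matters: replacing $t_n$ by $t_n-s_n$ in Lemma 2.2 shows that $(v,0)\in\widehat T^2(F,x,v)$, and the strict inequality in (b) fails for this pair.

## 4. Application to mathematical programming

Consider the problem

$$
(\mathcal M)\qquad \text{minimize } f(x') \ \text{ subject to }\ x'\in F:=g^{-1}(C).
$$

Here $X$ and $Z$ are normed spaces, $C\subset Z$ is convex, and $f:X\to\mathbb R$, $g:X\to Z$ are twice differentiable at a point $x\in F$. The set of multipliers at $x$ is

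$$
M(x):=\{y\in N(C,g(x)) : f'(x)+y\circ g'(x)=0\}.
$$

A vector $v$ is *critical* if $f'(x)v=0$ and $g'(x)v\in T(C,g(x))$. For such a vector, [13] assumes the following two conditions.

**(DMR)** There are $\mu,\rho>0$ such that $d(x+tu,F)\le\mu\,d(g(x+tu),C)$ for all $t\in(0,\rho)$ and $u\in B(v,\rho)$.

**(TR)** $g'(x)(X)-T\big(T(C,g(x)),g'(x)v\big)=Z$.

We use only the first, which is now usually called directional metric subregularity.

**Theorem 4.1.** *Let $x$ be a local solution of $(\mathcal M)$, and let $v$ be a critical vector for which (DMR) holds. Let $Q$ be a nonempty convex subset of $\widehat T^2(C,g(x),g'(x)v)$. Then there is $y\in M(x)$ such that $y\in N\big(T(C,g(x)),g'(x)v\big)$, $\|y\|\le\mu\|f'(x)\|$, and*

$$
r\big(f''(x)vv+\langle y,g''(x)vv\rangle\big)\ge\langle y,z\rangle\qquad\text{for all }(z,r)\in Q. \tag{2}
$$

*Proof.* Translating $g$ and $C$, we assume that $g(x)=0$. Put $K:=\mathbb R_+C$ and $\ell:=\mu\|f'(x)\|$. Let $E\subset Z\times\mathbb R$ be the set of pairs $(e,\alpha)$ given by

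$$
e=g'(x)w+rg''(x)vv-z-k,\qquad \alpha=f'(x)w+rf''(x)vv,
$$

where $w\in X$, $k\in K$, $(z,r)\in Q$. It is nonempty and convex, being a linear image of $X\times K\times Q$.

*Step 1: $\alpha+\ell\|e\|\ge0$ on $E$.* Fix $w$, $k$, $(z,r)$, and write $k=\lambda c$ with $\lambda\ge0$, $c\in C$. Take $t_n,s_n$ satisfying (1) and $z_n\to z$ such that $c_n:=t_ng'(x)v+s_nz_n\in C$. For large $n$, convexity gives

$$
c_n':=(1-\lambda s_n)c_n+\lambda s_nc\in C,
$$

and $c_n'=c_n+s_nk+o(s_n)$ because $c_n\to0$. By Lemma 2.1,

$$
g(x+t_nv+s_nw)-c_n'=s_ne+o(s_n). \tag{3}
$$

Since $v+(s_n/t_n)w\to v$, condition (DMR) applies at $x+t_nv+s_nw$ for large $n$. It provides points $x_n=x+t_nv+s_nw_n\in F$ with

$$
\|w_n-w\|\le\mu\|e\|+o(1).
$$

In particular, $(w_n)$ is bounded and $x_n\to x$. Minimality, Lemma 2.1, and $f'(x)v=0$ now give

$$
0\le\frac{f(x_n)-f(x)}{s_n}=f'(x)w_n+rf''(x)vv+o(1)\le\alpha+\ell\|e\|+o(1).
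$$

*Step 2: separation.* By Step 1, $E$ misses the open convex cone

$$
U:=\{(e,\alpha)\in Z\times\mathbb R:\alpha+\ell\|e\|<0\}.
$$

By the Hahn–Banach theorem, some continuous linear form is negative on $U$ and nonnegative on $E$. As $(0,-1)\in U$, it can be normalized to $(e,\alpha)\mapsto\langle y,e\rangle+\alpha$ with $y\in Z^*$. Negativity on $U$ gives $\|y\|\le\ell$. Nonnegativity on $E$ says that

$$
\big(f'(x)+y\circ g'(x)\big)w-\langle y,k\rangle+r\big(f''(x)vv+\langle y,g''(x)vv\rangle\big)-\langle y,z\rangle\ge0
$$

for all $w\in X$, $k\in K$, $(z,r)\in Q$. Since $w$ ranges over a vector space and $k$ over a cone, $f'(x)+y\circ g'(x)=0$ and $y\le0$ on $K$. Thus $y\in M(x)$, and the choice $w=0$, $k=0$ gives (2).

Finally, $y\le0$ on $\operatorname{cl}K=T(C,0)$ and $\langle y,g'(x)v\rangle=-f'(x)v=0$. Hence $y\in N(T(C,0),g'(x)v)$. □

**Corollary 4.2.** *For the cone defined by norm convergence, Theorems 4.3 and 4.4 of [13] hold, even without (TR).*

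*Proof.* For the first, take $Q=\{(z,r)\}$. For the second, take for $Q$ the convex subcone $\widehat Q$ of that statement. □

Dropping (TR) enlarges the scope of the rule. For instance, $g(a,b)=(b,b)$ on $\mathbb R^2$ with $C=\{0\}$ satisfies (DMR) but not (TR).

We turn to weak convergence, beginning with two cases in which nothing is lost.

**Proposition 4.3.** *Theorem 4.1 remains true for a nonempty convex subset $Q$ of $\widehat T^2_\sigma(C,g(x),g'(x)v)$ in each of the following cases:*

(a) *$Q\subset Z\times\{0\}$;*

(b) *$X$ and $Z$ are Banach spaces and $g'(x)(X)$ has finite codimension in $Z$.*

*Proof.* Assume again that $g(x)=0$. By Lemma 2.2, Theorem 4.1 applies to the set $\{(0,0)\}$. It gives $y_0\in M(x)$ with all the required properties except possibly (2). Let $(z,r)\in Q$, with sequences $t_n,s_n,z_n$ as in Definition 1. Now $(z_n)$ converges only weakly to $z$, but it is still bounded.

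(a) We have $0\ge\langle y_0,t_ng'(x)v+s_nz_n\rangle=s_n\langle y_0,z_n\rangle$. So $\langle y_0,z\rangle\le0$, which is (2) for $r=0$.

(b) A range of finite codimension of a bounded operator between Banach spaces is closed. Let $P$ be a continuous projection of finite rank with kernel $g'(x)(X)$. Then $P(z_n-z)\to0$ in norm. The open mapping theorem gives a bounded sequence $(u_n)$ with

$$
g'(x)u_n=(I-P)(z_n-z)=z_n-z+o(1).
$$

Moreover, $f'(x)u_n=-\langle y_0,g'(x)u_n\rangle\to0$.

Repeat Step 1 at the points $x+t_nv+s_n(w+u_n)$. Relation (3) holds there with the same $e$, so we obtain feasible points $x+t_nv+s_nw_n$ with $\|w_n-w-u_n\|\le\mu\|e\|+o(1)$. As $f'(x)u_n\to0$, the last inequality of Step 1 is unchanged. Step 2 applies as it stands. □

Without some such restriction, the weak version fails under all the assumptions of [13].

**Example 4.4.** Let $X=\mathbb R^2$ and $Z=\mathbb R\times\mathbb R\times\ell^2$, with their Hilbert norms. Let $(e_n)_{n\ge0}$ be the canonical basis of $\ell^2$, and let $t_n:=2^{-n}$. Define

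$$
\varphi(a,h):=\sup_{n\ge0}\big(2t_n|a|-t_n^2-h_n\big),\qquad C:=\{(a,b,h):b\ge\varphi(a,h)\},
$$

$$
f(a,b):=b-\tfrac89a^2,\qquad g(a,b):=(a,b,0),\qquad x:=(0,0),\qquad v:=(1,0).
$$

The function $(a,b,h)\mapsto\varphi(a,h)-b$ is convex, Lipschitz with constant $3$, and zero at the origin. So $C$ is closed and convex, and $x$ is feasible.

*The point $x$ is a local solution.* If $0<|a|\le1$, some $t_n$ lies in $[\frac23|a|,\frac43|a|]$. Hence

$$
\varphi(a,0)\ge a^2-(|a|-t_n)^2\ge\tfrac89a^2.
$$

Together with $\varphi(0,0)=0$, this shows that $f\ge0$ at all feasible points with $|a|\le1$.

*The qualification conditions hold.* Increasing $b$ restores feasibility, so

$$
d((a,b),F)\le\max\{\varphi(a,0)-b,0\}\le3\,d(g(a,b),C).
$$

This gives (DMR). Since $\varphi$ is finite everywhere, $g'(x)(X)-C=Z$. This is a strong form of Robinson's condition. It implies (TR) for every critical vector, because $C\subset T(C,0)\subset T(T(C,0),g'(x)v)$.

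*A weak tangent.* In the supremum defining $\varphi(t_m,t_m^2e_m)$, the term of index $m$ is $0$. Every other term equals $t_m^2-(t_m-t_n)^2\le\frac34t_m^2$. Therefore

$$
\big(t_m,\tfrac34t_m^2,t_m^2e_m\big)=t_m\,g'(x)v+\tfrac12t_m^2\big(0,\tfrac32,2e_m\big)\in C.
$$

It follows that $g'(x)v\in T(C,0)$, so $v$ is critical. Since $e_m\to0$ weakly, it also follows that $(z,1)\in\widehat T^2_\sigma(C,0,g'(x)v)$ for $z:=(0,\frac32,0)$.

*The rule fails.* Any $y\in Z^*$ with $f'(x)+y\circ g'(x)=0$ has second coordinate $-1$. Thus

$$
f''(x)vv+\langle y,g''(x)vv\rangle=-\tfrac{16}9<-\tfrac32=\langle y,z\rangle.
$$

This contradicts the weak reading of [13, Theorem 4.3]. Taking the ray through $(z,1)$ contradicts that of [13, Theorem 4.4]. The step of [13] that requires norm convergence is the distance estimate in the proof of its Proposition 4.1. □

We close with the sufficient condition. The statement below contains [13, Theorem 4.5] under either reading, since it tests fewer pairs $(w,r)$.

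**Theorem 4.5.** *Let $X$ be finite dimensional, with a Euclidean norm, and let $M(x)$ be nonempty. Suppose that, whenever $v\in T(F,x)\setminus\{0\}$, $f'(x)v=0$, and $(w,r)\in(X\times\mathbb R_+)\setminus\{(0,0)\}$ satisfies $w\perp v$ and*

$$
(z,r):=(g'(x)w+rg''(x)vv,\,r)\in\widehat T^2(C,g(x),g'(x)v),
$$

*there is $y\in M(x)$ with $r\big(f''(x)vv+\langle y,g''(x)vv\rangle\big)>\langle y,z\rangle$. Then the conclusion of Proposition 3.2 holds. In particular, $x$ is a strict local solution of $(\mathcal M)$.*

*Proof.* For $v\in T(F,x)$ and $y\in M(x)$ we have $g'(x)v\in T(C,g(x))$, so $f'(x)v=-\langle y,g'(x)v\rangle\ge0$. This is (a) of Proposition 3.2.

Let $v$ and $(w,r)$ be as in (b) of that proposition. Lemma 2.1 applied to $g$ shows that $(z,r)\in\widehat T^2(C,g(x),g'(x)v)$. For the multiplier $y$ supplied by the assumption,

$$
f'(x)w+rf''(x)vv=r\big(f''(x)vv+\langle y,g''(x)vv\rangle\big)-\langle y,z\rangle>0. \qquad\square
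$$

## 5. Comparisons with other works

The proof of [13, Theorem 4.3] rests on Propositions 2.2, 2.3, 3.1, and 4.1 of that paper and on its Lemma 4.2, a duality result stated there without proof. The second-order cone of $F$ is computed, a conic linear problem is obtained, and this problem is dualized under (TR). Theorem 4.4 of [13] then needs a second dualization. The standard proof for $r=1$, under Robinson's condition, follows the same plan; see [5] and [2, Theorem 3.45].

That plan keeps only the case $e=0$ of Step 1. The discarded information about $e\ne0$ must then be recovered from a surjectivity assumption and a strong duality theorem. Keeping the term $\ell\|e\|$ makes the cone $U$ open, so that the elementary separation theorem suffices. Tangent sets to $F$, iterated tangent cones, and closure arguments play no part. The cases $r=0$ and $r>0$ are handled together.

The ingredients have a history. Step 1 is an instance of exact penalization, for which see Ioffe [7], Clarke [4, Proposition 2.4.3], and Burke [3]. The convex combination $c_n'$ is a reduced form of the device behind [5, Proposition 3.1] and [13, Proposition 2.3]. Separation of convex sets is the classical source of second-order multipliers, as in [1]. At first order, the corresponding bound on the multiplier under metric subregularity in normed spaces is given by Mohammadi and Mordukhovich [10, Theorem 7.3].

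The closest second-order works we know are those of Gfrerer, Ye, and Zhou [6] and of Ouyang, Ye, and Zhang [12]; see also Mohammadi, Mordukhovich, and Sarabi [11]. They are set in finite dimensions, where they obtain multiplier rules under metric subregularity alone. Thus the possibility of dispensing with a condition such as (TR) in that setting is not new. The estimates of [6, Proposition 5] and [12, Proposition 2.7] for the distance to the second-order tangent sets of $F$ are near relatives of Step 1.

The papers [6] and [12] allow a nonconvex set $C$, which we do not. They reach the multipliers either through limiting normals and a generalized support function, or through convex duality under a directional Robinson condition. Their route through the tangent sets of $F$ also needs a convergent subsequence of the corrections $(w_n)$. In Step 1 these corrections only have to be bounded, which is why no compactness is needed. Our contribution is this direct argument in normed spaces, together with Proposition 4.3 and Example 4.4 on the weak version.
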